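# Phase Retrieval with Background Information: The Shortest References and Their Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known background placed beside a sample can remove every ambiguity of Fourier phase retrieval (PR). For a sample of length $n$, the existing guarantees use a Gaussian background and about $4n$ intensities. We ask whether a designed background can do better while still determining every sample, however bright.

We answer this exactly. A background of length $k$ that determines all real samples from $m$ intensities exists if and only if $k\ge n$ and $m\ge 3n-1$. For complex samples the conditions are $k\ge n$ and $m\ge3n$, so a single Fourier transform attains the minimum over all affine phaseless measurements. We characterize all such backgrounds, and deduce that Gaussian ones almost surely fail below the known bound. We also determine the cost of the saving. On bounded sets of samples, the best stability constant among these backgrounds is $\exp\big(\Theta(\sqrt{n/(m-3n)})\big)$, and three pinholes attain this order.

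## 1. Introduction

In coherent diffraction imaging and holography, the detector records only the intensity of a Fourier transform. A known object beside the sample can replace the missing phase, but it takes up field of view and detector pixels.

### 1.1 Problem formulation

Let $\mathbb K=\mathbb R$ or $\mathbb C$. A sample $\mathbf x\in\mathbb K^n$ is followed by a known background $\mathbf y\in\mathbb K^k$. Write
$$X(t)=\sum_{l=1}^{n}x_lt^{l-1},\qquad Y(t)=\sum_{l=1}^{k}y_lt^{n-1+l},\qquad Z=X+Y.$$
Given $m\ge n+k$ and the *nodes* $\theta_j=2\pi j/m$, the model of [1, 2] is
$$\text{Find }\mathbf x\quad\text{s.t.}\quad b_j(\mathbf x):=|Z(e^{\mathrm i\theta_j})|^2=b_j,\qquad j=0,\dots,m-1. \tag{1.1}$$
We call $\mathbf y$ **universal** if $\mathbf x\mapsto\mathbf b(\mathbf x)$ is injective on $\mathbb K^n$. Our question is which backgrounds are universal, and how small $k$ and $m$ can be.

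### 1.2 Previous works

Yuan and Wang [1] proved that a real Gaussian background is almost surely universal when $k\ge n$ and $m\ge4n-2$. Yuan, Yang, Leng and Wang [2] treated dimension $d$, with about $2^d+2$ intensities per unknown, and gave stability estimates. Both papers use the autocorrelation lags at which the sample does not overlap itself. These lags give a linear system, and the count comes from requiring its matrix $\mathbf M$ to be injective. Referenced deconvolution in holography [3] is also linear.

Known results with fewer data restrict the sample. They hold for almost every sample [4], or require a reference impulse that dominates the sample [5]. Examples of non-uniqueness in the presence of a background are given in [6].

Model (1.1) is an affine PR problem. Gao, Sun, Wang and Xu [7] showed that affine PR on $\mathbb C^n$ needs at least $3n$ measurements, and that $4n-1$ generic ones suffice. They attain $3n$ by measuring each of $n$ linear functionals with three different offsets. This is not possible in (1.1), where each frequency is measured once. In ordinary PR, Vinzant [8] found a special frame in $\mathbb C^4$ that saves one vector over the generic bound.

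### 1.3 Works in this paper

- First, we find all pairs $(k,m)$ that admit a universal background (Theorem 2.1). Without oversampling, the shortest real background has length $2n-1$, compared with $3n-2$ in [1]. In every dimension, three intensities per unknown suffice (Corollary 2.3).
- Second, we characterize the universal backgrounds (Theorem 2.5). It follows from the same criterion that the bound of [1] is sharp for random backgrounds (Corollary 2.6).
- Next, we use the characterization to find the order of the best stability exponent between $3n$ and $4n$ intensities (Theorem 2.7).
- Last, we recover the sample at the minimal $m$ by solving one quadratic equation (Theorem 3.1).

Capital letters denote the polynomials of the corresponding vectors, and $F^*(t)=\overline{F(1/\bar t)}$. We write $\|F\|_\infty$ and $\|F\|_2$ for the maximum and the root mean square of $|F|$ on the unit circle. The letters $c,C$ denote positive absolute constants. Dimensions are counted over $\mathbb R$.

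## 2. Theoretical analysis of the model

### 2.1 Uniqueness of the solution

**Theorem 2.1.** *Let $m\ge n+k$. A universal background exists in $\mathbb R^k$ if and only if $k\ge n$ and $m\ge3n-1$. One exists in $\mathbb C^k$ if and only if $k\ge n$ and $m\ge 3n$. In these cases one may take $y_n=1$, $y_l=0$ for $l>n$, and, for $1\le l<n$,*
$$y_{n-l}=\begin{cases}e^{-\mathrm i\pi l/m},&\mathbb K=\mathbb C,\\ 2(-1)^l,&\mathbb K=\mathbb R,\ m\text{ odd},\\ 2\cos(\pi l/m),&\mathbb K=\mathbb R,\ m\text{ even}.\end{cases} \tag{2.1}$$

*Remark.* The complex background is a uniform block with a slight phase tilt. Table 1 compares the counts.

| Least $m$ that determines every sample | Real | Complex |
|---|---|---|
| Fourier, Gaussian background (sufficient by [1, 2], necessary by Corollary 2.6) | $4n-2$ | $4n-1$ |
| Fourier, best background (Theorem 2.1) | $3n-1$ | $3n$ |
| Arbitrary complex affine measurements [7] | – | $3n$ |

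*Table 1. Summary of the thresholds.*

The proof needs some preliminaries. For two samples, put $\mathbf h=\mathbf x-\mathbf x'$ and $\mathbf u=(\mathbf x+\mathbf x')/2$. Then
$$ZZ^*-Z'Z'^*=H(U+Y)^*+H^*(U+Y). \tag{2.2}$$
If $y_l=0$ for $l>n$, then $B=t^{2n-1}Y^*$ is a polynomial of degree less than $n$. Only $XY^*$ contributes exponents below $1-n$ to $ZZ^*$, so
$$t^{2n-1}ZZ^*\equiv XB\pmod{t^n}. \tag{2.3}$$

Put $q=4n-2-m$. Let $\mathcal A$ be the space of polynomials $A$ over $\mathbb K$ with $\deg A\le q$ and $t^qA^*=-A$. Call a Laurent polynomial $\Delta$ over $\mathbb K$ *invisible* if $\Delta^*=\Delta$, its exponents lie in $[1-2n,2n-1]$, and it vanishes at all $m$th roots of unity. Division by $1-t^m$ shows that the invisible polynomials are exactly
$$\Delta=t^{1-2n}(1-t^m)A,\qquad A\in\mathcal A. \tag{2.4}$$

The backgrounds (2.1) satisfy $B\equiv f/g\pmod{t^n}$ with the following $f$ and $g$. The monomial $\mu$ is used in the next lemma.

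| Case | $f$ | $g$ | $\mu$ |
|---|---|---|---|
| complex | $1$ | $1-e^{\mathrm i\pi/m}t$ | $e^{-\mathrm i\pi/m}t^{-q-1}$ |
| real, $m$ odd | $1-t$ | $1+t$ | $t^{-q}$ |
| real, $m$ even | $1-t^2$ | $1-2t\cos(\pi/m)+t^2$ | $t^{-q}$ |

The zeros of $g$ satisfy $t^m=-1$, and those of $f$ satisfy $t^m=1$. Therefore
$$\Psi:=t^{1-2n}(1-t^m)f/g$$
has a pole on the unit circle.

**Lemma 2.2.** *Let $m$ satisfy the bound in Theorem 2.1, and let $\mathbf y$ be given by (2.1). Suppose that $\Delta$ is invisible and that $t^{2n-1}\Delta\equiv HB\pmod{t^n}$ with $\deg H<n$. Then $H^*=\mu H$ and $\Delta=\Psi H$.*

*Proof.* Write $\Delta$ as in (2.4), so that $HB\equiv A\pmod{t^n}$. In the real case, $t^qA^*=-A$ forces $A(1)=0$. It also forces $A(-1)=0$ when $m$, and hence $q$, is even. So $f$ divides $A$ in every case.

The polynomial $gA/f$ has degree at most $q+1\le n-1$ in the complex case, and at most $q\le n-1$ in the real case. It is congruent to $H$ modulo $t^n$, so it equals $H$. Thus $\Delta=\Psi H$, and $A^*=-t^{-q}A$ gives $H^*=\mu H$. ∎

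*Proof of Theorem 2.1.* **Sufficiency.** Suppose that $\mathbf x\ne\mathbf x'$ have the same intensities. Then (2.2) is invisible, and by (2.3) the lemma applies to it. With $V=U+Y$ we obtain $H(V^*+\mu V)=\Psi H$. Hence $\Psi=V^*+\mu V$ is a Laurent polynomial, which contradicts its pole.

**Necessity of $k\ge n$.** Let $k<n$. Put $\tilde{\mathbf y}=(\bar y_k,\dots,\bar y_1)$, and let $\mathbf 1$ be the all-ones vector of length $n-k$. The vectors $(-\tilde{\mathbf y},\mathbf 1,\mathbf y)$ and $(-\tilde{\mathbf y},-\mathbf 1,\mathbf y)$ differ by a conjugate reversal and a sign. They therefore have the same intensities.

**Necessity of the bound on $m$.** We adapt the argument of [7]. Choose $\mathbf u$ so that $U+Y$ vanishes at $n$ of the $m$th roots of unity. At each remaining root, the vanishing of (2.2) is one real linear equation in $\mathbf h$. In the complex case there is a solution $\mathbf h\neq0$ if $m-n<2n$. The samples $\mathbf u\pm\mathbf h/2$ then have the same intensities.

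In the real case, choose a set of $n$ roots that is closed under conjugation and leaves out at most one real root. Then $\mathbf u$ is real. Conjugate roots give the same equation, so $\lceil(m-n)/2\rceil$ equations remain. This is less than $n$ when $m\le3n-2$. ∎

Next we pass to higher dimensions. An $n_1\times\dots\times n_d$ sample lies in an $m_1\times\dots\times m_d$ frame whose other pixels are known. The data are the intensities of the discrete Fourier transform (DFT) of the frame.

**Corollary 2.3.** *Let $N=n_1\cdots n_d$. Over either field, the frame $3n_1\times n_2\times\dots\times n_d$ has a universal background. Every frame with a universal background has at least $3N$ pixels if $\mathbb K=\mathbb C$, and at least $3N-2^d$ pixels if $\mathbb K=\mathbb R$.*

*Proof.* A DFT in the last $d-1$ coordinates gives one copy of (1.1) for each frequency $\omega$. In the complex case, use (2.1) in every copy. In the real case, use the real design when $\omega=-\omega$, and use the complex design and its conjugate on each other pair $\pm\omega$. The inverse DFT of these backgrounds is real.

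For the converse, choose the midpoint so that it cancels the background on a product set of $N$ frequencies, as above. There remain $\prod m_i-N$ equations in $2N$ real unknowns in the complex case. In the real case there remain at most $(\prod m_i-N+2^d)/2$ equations in $N$ unknowns. ∎

*Remark.* For images this gives $3n_1n_2$ pixels, compared with about $6n_1n_2$ in [2]. The frame here is extended in one direction only.

### 2.2 Structure of the universal backgrounds

Let $m\ge3n-1$, and let $\mathbf y$ be arbitrary. As in [1, 2], let $\mathbf M\mathbf h$ list the coefficients of $t^n,\dots,t^{m-n}$ in $HY^*+H^*Y$ modulo $t^m-1$. Put $\mathcal N=\ker\mathbf M$. Opposite lags are conjugate, so $\mathbf M$ imposes $m-2n+1$ real conditions if $\mathbb K=\mathbb C$, and $\lfloor m/2\rfloor-n+1$ if $\mathbb K=\mathbb R$. Thus
$$\dim\mathcal N\ge q+1\quad(\mathbb K=\mathbb C),\qquad \dim\mathcal N\ge\lceil q/2\rceil\quad(\mathbb K=\mathbb R). \tag{2.5}$$

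A *form* of degree $s$ is a homogeneous polynomial of degree $s$ in $(\xi,\eta)$. At $(\xi,\eta)=(\cos\frac\theta2,\sin\frac\theta2)$, these forms are exactly the trigonometric sums with frequencies $-s/2,-s/2+1,\dots,s/2$. Zeros are taken on the complex projective line, where the nodes are $m$ distinct points.

Put $w=(n-1)/2$ and $\hat h(\theta)=e^{-\mathrm iw\theta}H(e^{\mathrm i\theta})$, and define $\hat u$ and $\hat y$ in the same way. Write $\hat h=H_1+\mathrm iH_2$. We identify $\mathbf h$ with the pair $\mathbf H=(H_1,H_2)$ of real forms of degree $n-1$. The vector $\mathbf h$ is real exactly when $H_1$ is even and $H_2$ is odd in $\eta$. With $\mathbf a_j=(\operatorname{Re}\hat y(\theta_j),\operatorname{Im}\hat y(\theta_j))$, identity (2.2) becomes
$$b_j(\mathbf x)-b_j(\mathbf x')=2\,\mathbf H(\theta_j)\cdot\big(\mathbf U(\theta_j)+\mathbf a_j\big). \tag{2.6}$$
Moreover, $\mathbf H\in\mathcal N$ exactly when some real form $R_{\mathbf H}$ of degree $2n-2$ satisfies
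$$\mathbf H(\theta_j)\cdot\mathbf a_j=R_{\mathbf H}(\theta_j)\quad\text{at every node}. \tag{2.7}$$
This form is unique. In the real case, symmetry makes it a form in $\xi^2,\eta^2$.

**Lemma 2.4.** *A nonzero $\mathbf h$ is the difference of two samples with equal intensities if and only if $\mathbf H\in\mathcal N$ and $\gcd\mathbf H:=\gcd(H_1,H_2)$ divides $R_{\mathbf H}$.*

*Proof.* By (2.6), the condition is that $\mathbf H\in\mathcal N$ and $R_{\mathbf H}=-\mathbf H\cdot\mathbf U$ for some $\mathbf U$. Two coprime forms of degree $s$ generate all forms of degree at least $2s-1$, because their Sylvester matrix is invertible. Hence $\mathbf H\cdot\mathbf U$ runs through all multiples of $\gcd\mathbf H$ of degree $2n-2$. In the real case, replace $U_1$ by its even part and $U_2$ by its odd part. ∎

Put $\mathcal N_0=\mathcal N$, with one exception. If $\mathbb K=\mathbb R$, $m$ is odd, and every element of $\mathcal N$ vanishes at $\theta=\pi$, put $\mathcal N_0=\{\mathbf H\in\mathcal N:R_{\mathbf H}(\pi)=0\}$.

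**Theorem 2.5.** *Let $m\ge3n-1$. A background is universal if and only if either $\mathcal N_0=\{0\}$, or there are a pair $\mathbf G$ of real forms of degree $s$ and a real form $S$ of degree $n-1+s$ such that:*

1. *$\mathcal N_0=\{p\,\mathbf G\}\ne\{0\}$, where $p$ runs through all real forms of degree $n-1-s$ (all such forms in $\xi^2,\eta^2$ if $\mathbb K=\mathbb R$);*
2. *$\mathbf G(\theta_j)\cdot\mathbf a_j=S(\theta_j)$ at every node;*
3. *$\gcd\mathbf G$ does not divide $S$.*

*In the second case $1\le s\le m-3n+4$. The first case is impossible when $m\le4n-4$.*

The proof removes common factors from kernel elements, as in the theory of Toeplitz kernels [9].

*Proof.* If $\mathbf H\in\mathcal N\setminus\mathcal N_0$, then $\xi$ divides $\mathbf H$ but not $R_{\mathbf H}$. Under conditions 1–3, $R_{p\mathbf G}=pS$ is not divisible by $p\gcd\mathbf G$ when $p\neq0$. Sufficiency therefore follows from Lemma 2.4.

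Now let $\mathbf y$ be universal and $\mathcal N_0\ne\{0\}$. In the exceptional case, add $\pi$ to the nodes, with $\mathbf a=\mathbf 0$ there. Then (2.7) defines $\mathcal N_0$ in every case.

**First, we show that $\det(\mathbf H,\mathbf H')=0$ for all $\mathbf H,\mathbf H'\in\mathcal N_0$.** Suppose otherwise. Call a form *elementary* if it is a nonzero complex linear combination of $\xi,\eta$ when $\mathbb K=\mathbb C$, or of $\xi^2,\eta^2$ when $\mathbb K=\mathbb R$. We claim that no elementary form divides all of $\mathcal N_0$.

Suppose that $\ell$ does. Let $\zeta$ be a zero of $\ell$, and let $\ell'$ be elementary with $\ell'(\zeta)\ne0$. We work in the complex span of $\mathcal N_0$. It consists of the pairs of complex forms that satisfy the same linear conditions. On this span define a linear functional $\varphi$ as follows.

- If $\zeta$ is not a node, put $\varphi(\mathbf H)=R_{\mathbf H}(\zeta)$.
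- If $\zeta=\theta_j$, then $\ell$ divides $R_{\mathbf H}$ by (2.7). Put $\varphi(\mathbf H)=(R_{\mathbf H}/\ell)(\theta_j)-(\mathbf H/\ell)(\theta_j)\cdot\mathbf a_j$.

If $\varphi(\mathbf H)=0$, then $(\ell'/\ell)\mathbf H$ satisfies (2.7) with the form $(\ell'/\ell)R_{\mathbf H}$. In the real case, the condition at the mirror image of $\zeta$ follows by symmetry.

Choose $\mathbf H,\mathbf H'$ in the complex span whose determinant is nonzero and has the least possible order at $\zeta$. After a change of basis in their span, $\varphi(\mathbf H)=0$. Replacing $\mathbf H$ by $(\ell'/\ell)\mathbf H$ lowers that order. This contradiction proves the claim.

Call the elementary forms *forbidden*. If $\mathbb K=\mathbb R$ and $\pi$ is not a node, call $\xi$ forbidden too. By the claim and the definition of $\mathcal N_0$, no forbidden form divides all of $\mathcal N_0$. Fix a nonzero $\mathbf H\in\mathcal N_0$. By avoiding finitely many proper subspaces, choose $\mathbf H'\in\mathcal N_0$ that shares no forbidden divisor with $\mathbf H$ and has $\det(\mathbf H,\mathbf H')\ne0$.

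A forbidden divisor of $\mathbf H+\alpha\mathbf H'$ divides this determinant, so there are finitely many candidates up to scalars. Each occurs for at most one $\alpha$. Thus, for some real $\alpha$, the pair $\mathbf H''=\mathbf H+\alpha\mathbf H'$ has no forbidden divisor.

In the complex case $\gcd\mathbf H''=1$. In the real case, common zeros are symmetric under $\eta\mapsto-\eta$, so $\gcd\mathbf H''$ divides $\xi\eta$ and vanishes only at nodes. By (2.7) it divides $R_{\mathbf H''}$. In both cases Lemma 2.4 contradicts universality.

**Second, we identify $\mathcal N_0$.** By unique factorization, $\mathcal N_0=\{p\,\mathbf G:p\in\mathcal L\}$ for a pair $\mathbf G$ of some degree $s$ and a space $\mathcal L$ of real forms with no common zero. For $p,p'\in\mathcal L$, the form $p'R_{p\mathbf G}-pR_{p'\mathbf G}$ vanishes at all nodes and has degree at most $3n-3<m$. It is therefore zero.

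Hence $S=R_{p\mathbf G}/p$ does not depend on $p$. Since $\mathcal L$ has no common zero, $S$ has no pole and satisfies condition 2, also at the added node if there is one.

In the real case, $p(\xi,-\eta)/p(\xi,\eta)$ is likewise independent of $p\in\mathcal L$ and has no pole. It is thus constant, and it equals $1$ at $\eta=0$. The degree of $p$ is even, since otherwise $\xi$ would divide all of $\mathcal L$. So $\mathcal L$ consists of forms in $\xi^2,\eta^2$, and $\mathbf G$ has the parity of a real sample.

Condition 2 now gives condition 1. Lemma 2.4 gives condition 3, and so $s\ge1$. Finally, $\dim\mathcal N_0$ equals $n-s$ in the complex case and $(n+1-s)/2$ in the real case. By (2.5) it is at least $q+1$ and $\lfloor q/2\rfloor$, respectively. These bounds give the last two assertions. ∎

*Remark.* Universality can thus be tested by computing a null space, checking that its elements are proportional, and computing one greatest common divisor.

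**Corollary 2.6.** *Let $k\ge n$, and let $\mathbf y$ have a density on $\mathbb K^k$. Then $\mathbf y$ is almost surely universal if $m\ge4n-2$ in the real case, or $m\ge4n-1$ in the complex case. For all smaller $m$ it is almost surely not universal.*

*Proof.* By Theorem 2.1 we may assume $m\ge3n-1$, so $q<n$. Consider first a background with $y_n\ne0$ and $y_l=0$ for $l>n$. By (2.4), $\mathbf h\in\mathcal N$ exactly when $HB\equiv A\pmod{t^n}$ for some $A\in\mathcal A$. Since $B(0)\neq0$, we have $\dim\mathcal N=\dim\mathcal A$.

In the first range $\mathcal A=\{0\}$. So $\mathbf M$ is injective for this background, and hence for almost all backgrounds.

In the second range $\dim\mathcal A$ equals the lower bound (2.5), so $\mathbf M$ has maximal rank. Take $B=1-t^q$, or $B=\mathrm i$ if $q=0$. Then $B\in\mathcal A$, so $\mathbf e=(1,0,\dots,0)$ lies in $\mathcal N$. Its transform $(\xi-\mathrm i\eta)^{n-1}$ has coprime real and imaginary parts.

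Wherever $\mathbf M$ has maximal rank, the orthogonal projection of $\mathbf e$ onto $\mathcal N$ is a rational function of the real coordinates of $\mathbf y$. The resultant of its two forms is nonzero for our example, and hence almost everywhere. Lemma 2.4 then gives two samples with equal intensities. ∎

### 2.3 Stability of the solution

Put $\mathcal D=m^{-1/2}\|\mathbf b(\mathbf x)-\mathbf b(\mathbf x')\|_2$. By Parseval's identity, $\mathcal D\ge\|\mathbf M\mathbf h\|_2$. For the dense set of $\mathbf h$ with $\gcd\mathbf H=1$, the proof of Lemma 2.4 gives a midpoint that cancels all other lags, so that equality holds. A Lipschitz estimate over all samples, as in [2], therefore holds exactly when $\mathbf M$ is injective. Below that threshold, stability must be measured on bounded sets.

Let $\kappa_\rho(\mathbf y)$ be the least constant such that
$$\|Y\|_\infty\,\|\mathbf x-\mathbf x'\|_2\le\kappa_\rho(\mathbf y)\,\mathcal D\qquad\text{whenever }\|X\|_\infty,\|X'\|_\infty\le\rho\|Y\|_\infty .$$
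It does not change when $\mathbf y$ is rescaled.

**Theorem 2.7.** *Let $3n+3\le m\le4n$, $k=m-n$ and $\rho\ge200$. Over either field,*
$$c\exp\Big(c\sqrt{\tfrac{n}{m-3n}}\Big)\ \le\ \inf_{\mathbf y\text{ universal}}\kappa_\rho(\mathbf y)\ \le\ \exp\Big(C\log\rho\,\sqrt{\tfrac{n}{m-3n}}\Big).$$
*The upper bound holds for a universal background with three nonzero entries, equal to $1,1,-1$.*

*Remark.* In particular, $(3+\varepsilon)n$ intensities give a stability constant independent of $n$, for every fixed $\varepsilon>0$ and $\rho$.

The lower bound is proved in Appendix A. For the upper bound we combine a Poisson estimate, in the spirit of Borwein and Erdélyi [10], with the following result.

**Lemma 2.8** (Kovrijkine [11]). *Suppose that a measurable set $\Omega\subset\mathbb R$ contains at least half of every interval of length $a$. If $\phi\in L^2(\mathbb R)$ has spectrum in an interval of length $n$, then $\|\phi\|_{L^2(\mathbb R)}\le e^{C(an+1)}\|\phi\|_{L^2(\Omega)}$.*

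*Proof of the upper bound.* First let $m=3n-1+2r$ with an integer $1\le r\le n$, and take
$$Y=t^{n-1+r}(1+t^n-t^{2n}).$$
Then $\|Y\|_\infty\le3$ and $\mathbf a_j=\big((-1)^j,\,2\sin((w+r)\theta_j)\big)$. With $V=U_2+2\sin((w+r)\theta)$, identity (2.6) reads
$$\tfrac12\big(b_j(\mathbf x)-b_j(\mathbf x')\big)=(-1)^jH_1(\theta_j)+(H_1U_1+H_2V)(\theta_j).$$
The first term has integer frequencies in $[n+r,m-n-r]$, and the second in $[1-n-r,n-1+r]$. They are orthogonal on the nodes, so
$$\|H_1\|_2\le\mathcal D/2,\qquad\|H_2V\|_2\le(1+3\rho)\mathcal D/2. \tag{2.8}$$

It remains to divide by $V$. The polynomial $F=-\mathrm it^{w+r}V$ has the form $1+t^rW$, where $W$ is a polynomial with $\|W\|_\infty\le3\rho+1$. Put $\lambda=\log(6\rho+2)$ and $\delta=1-e^{-\lambda/r}\le\lambda/r$. Then $|F|\le e^\lambda$ on the unit circle, and $|F|\ge\frac12$ on $|t|=1-\delta$.

By subharmonicity, every Poisson average of the nonnegative function $\lambda-\log|F|$ at radius $1-\delta$ is at most $2\lambda$. The Poisson kernel, relative to $d\theta/2\pi$, is at least $1/(2\delta)$ within distance $\delta$ of its centre. So the set $\{|V|<e^{-\Lambda}\}$ has measure at most $8\pi\lambda\delta/\Lambda$ in each interval of length $2\delta$.

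Take $\Lambda=8\pi\lambda\sqrt{n/r}$ and $a=2\delta\sqrt{r/n}\le2\delta$. Then $\Omega=\{|V|\ge e^{-\Lambda}\}$ contains at least half of every interval of length $a$, and $an\le2\lambda\sqrt{n/r}$. Apply Lemma 2.8 to $H_2\psi$, where $\psi(\theta)=\sin(\theta/2)/(\theta/2)$. Since $\sum_l\psi(\theta+2\pi l)^2=1$, we get
$$\|H_2\|_2\le e^{C(an+1)+\Lambda}\|H_2V\|_2\le e^{C\lambda\sqrt{n/r}}\|H_2V\|_2 .$$
Together with (2.8) and $\|\mathbf h\|_2^2=\|H_1\|_2^2+\|H_2\|_2^2$, this is the required bound. It holds for arbitrarily large $\rho$, so $\mathbf y$ is universal.

If $m-3n$ is even, use the same construction for length $n+1$, with the last sample entry known to be zero. Then $r=(m-3n-2)/2\ge(m-3n)/4$. ∎

## 3. A method to find the ground truth

At the minimal $m$, the linear system of [1, 2] leaves about half of the unknowns free. For the backgrounds (2.1), they are all found from one quadratic equation.

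> **Algorithm 1.** The square-root method.
>
> **Input:** the intensities $\mathbf b$ and the background (2.1).
>
> 1. By an inverse DFT, find the Laurent polynomial $\Gamma$ with exponents $|l|\le m/2$ that interpolates $\mathbf b$. For even $m$, give $t^{m/2}$ and $t^{-m/2}$ equal coefficients.
> 2. Compute $X_0=t^{2n-1}\Gamma/B\bmod t^n$, and put $Z_0=X_0+Y$.
> 3. By the quadratic formula, find the polynomial root $H$ of
> $$\mu H^2+(Z_0^*+\mu Z_0-\Psi)H+Z_0Z_0^*-\Gamma=0.\tag{3.1}$$
>
> **Output:** the coefficients of $X_0+H$.

**Theorem 3.1.** *Under the conditions of Theorem 2.1, equation (3.1) has exactly one polynomial root. Algorithm 1 returns the ground truth for every sample.*

*Proof.* If $m\ge4n-1$, then $\Gamma=ZZ^*$. Otherwise the exponents of $\Gamma$ lie in $[1-2n,2n-1]$. In both cases $ZZ^*-\Gamma$ is invisible. By (2.3), Lemma 2.2 applies with $H=X-X_0$ and gives
$$(Z_0+H)(Z_0^*+\mu H)-\Gamma=\Psi H.$$
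This is (3.1). The sum of the two roots of (3.1) has a pole on the unit circle, because $\Psi$ does. So the other root is not a polynomial. ∎

With Newton iteration for power series [12], the method takes $O(m\log m)$ exact arithmetic operations and one scalar square root.

*Remark.* The smallest real case below the Gaussian threshold can be checked by hand. For $n=2$ and $m=5$, the frame is $(x_1,x_2,-2,1,0)$. Its circular autocorrelations $r_0,r_1,r_2$ satisfy $r_2=x_2-x_1$ and $r_0-2r_1=r_2^2+4x_1+9$. These equations determine $\mathbf x$.

## 4. Conclusion

A random background needs about $4n$ Fourier intensities to determine every sample. The best background needs exactly $3n-1$ for real samples and $3n$ for complex ones. In the gap, universal backgrounds form a null set with a rigid algebraic structure. That structure forces a loss of stability of order $\exp(c\sqrt{n/(m-3n)})$, and three pinholes match it up to the constant in the exponent.

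Two questions are left open. We have not classified universal backgrounds in dimension $d\ge2$. Also, the lower bound of Theorem 2.7 does not cover backgrounds that are injective only on a bounded set.

## Appendix A. The proof of the lower bound in Theorem 2.7

We construct a bounded midpoint that nearly cancels the form $S$ of Theorem 2.5 on a short arc. We then concentrate $p$ on that arc.

**Lemma A.1.** *Let $s,T\ge1$ be integers. Let $\beta$ be a polynomial of degree at most $s$ with $\|\beta\|_\infty=|\beta(\tau_0)|=1$, where $|\tau_0|=1$. There is a polynomial $Q$ with $\deg Q\le15sT^2$ and $\|Q\|_\infty\le45$ such that $\Phi=1+\beta Q$ satisfies*
$$\|\Phi\|_\infty\le16,\qquad|\Phi(\tau)|\le16\cdot2^{-T}\quad\text{for }|\tau|=1,\ |\tau-\tau_0|\le\tfrac1{2sT}.$$
*If $\beta$ has real coefficients, $Q$ can be taken to have real coefficients.*

*Proof.* After rotating the variable and the values, assume $\tau_0=\beta(\tau_0)=1$. Put $\varepsilon=1/(sT)$ and $J=\varepsilon/(1+\varepsilon-\tau)$. On the unit circle, Bernstein's inequality gives $|1-\beta|\le s|1-\tau|$, and $|1+\varepsilon-\tau|\ge\max(\varepsilon,|1-\tau|)$. Hence
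$$|1-\beta J|=\frac{|1-\tau+\varepsilon(1-\beta)|}{|1+\varepsilon-\tau|}\le\Big(1+\frac1T\Big)\min\Big(1,\frac{|1-\tau|}{\varepsilon}\Big). \tag{A.1}$$

Let $Q_0=-J\sum_{l=0}^{T-1}(1-\beta J)^l$, so that $1+\beta Q_0=(1-\beta J)^T$. On the unit circle we have $|Q_0|\le8$. Indeed, if $|1-\tau|\le1/(2s)$, then $|\beta|\ge\frac12$ and $|Q_0|\le2(e+1)$. Otherwise $|J|\le2/T$ and $|Q_0|\le2e$.

On $|\tau|=\sigma:=1+\varepsilon/2$ we have $|J|\le2$ and $|\beta|\le2$, so $|Q_0|\le5^T$ there. We use a classical approximation formula. Let $N=7sT^2$, let $P$ be the Poisson kernel of radius $1/\sigma$, and set
$$Q_1(\tau)=Q_0(\tau)-\sigma^{-N}\int_0^{2\pi}Q_0(\sigma\tau e^{\mathrm i\alpha})e^{-\mathrm iN\alpha}P(\alpha)\frac{d\alpha}{2\pi}.$$
The Taylor coefficients of order at least $N$ cancel, so $Q_1$ is a polynomial of degree less than $N$. Also $\|Q_1-Q_0\|_\infty\le5^T\sigma^{-N}\le5^Te^{-7T/3}\le2^{-T}$.

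Thus $\|Q_1\|_\infty\le9$. By (A.1), $\Phi_1=1+\beta Q_1$ is bounded by $4$ on the circle and by $4\cdot2^{-T}$ on the required arc. Undo the rotations and take $Q=Q_1$.

If $\beta$ is real, take instead $Q=Q_1+\Phi_1\bar Q_1$, where the bar conjugates the coefficients. Then $\Phi=\Phi_1\bar\Phi_1$, the coefficients of $Q$ are real, and the stated bounds hold. ∎

*Proof of the lower bound.* Let $\mathbf y$ be universal with $\|Y\|_\infty=1$. Taking $\mathbf u=0$ in (2.6) gives $\kappa_\rho\ge\frac12$. We may therefore assume $n\ge30(m-3n+4)$. Theorem 2.5 then supplies $\mathbf G$ and $S$ with $1\le s\le m-3n+4$. Put
$$T=\big\lfloor\sqrt{n/(30s)}\big\rfloor\ge1.$$
Scale $G=G_1+\mathrm iG_2$ and $S$ so that $\|G\|_\infty=|G(\theta_*)|=1$ for some $\theta_*$. At the nodes, $S=\operatorname{Re}(\bar G\hat y)$, so $|S|\le1$ there.

**First, we locate the spectrum of $S$.** The frequencies of $\bar G\hat y$ lie in $[w+1-\frac s2,\ m-w-1+\frac s2]$. This interval is invariant under $\nu\mapsto m-\nu$. The frequencies of $S$ satisfy $|\nu|\le w+\frac s2<\frac m2$. Orthogonality on the nodes gives $S=2\operatorname{Re}E$, where $E$ has frequencies in $[w+1-\frac s2,\ w+\frac s2]$.

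We claim that $\|E\|_\infty\le2$. Let $|E|$ be maximal at $\alpha$. Apply Bernstein's inequality to $e^{-\mathrm iw\theta}E$. At the two nodes adjacent to $\alpha$, the value $E(\theta)$ differs from $e^{\mathrm iw(\theta-\alpha)}E(\alpha)$ by at most $(\pi s/m)\|E\|_\infty\le0.04\|E\|_\infty$.

The arguments of these two approximations differ by $2\pi w/m\in[\pi/5,\pi/3]$. So one of them has real part of modulus at least $\sin(\pi/10)\|E\|_\infty$. Hence $1\ge2(0.30-0.04)\|E\|_\infty$, which proves the claim.

**Second, we choose the midpoint.** Apply Lemma A.1 with $\tau=e^{-\mathrm i\theta}$, $\tau_0=e^{-\mathrm i\theta_*}$ and $\beta(\tau)=e^{-\mathrm is\theta/2}\overline{G(\theta)}$. Set
$$\hat u(\theta)=2e^{-\mathrm is\theta/2}Q(\tau)E(\theta).$$
Since $s+15sT^2\le n$, its frequencies lie in $\{-w,\dots,w\}$. So it is the transform of a sample with $\|U\|_\infty\le180$. In the real case $G$, $E$ and $Q$ have real Fourier coefficients, so this sample is real. At the nodes,
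$$\operatorname{Re}\big(\bar G(\hat y+\hat u)\big)=2\operatorname{Re}(\Phi E). \tag{A.2}$$

**Last, we choose the difference.** Let $L=13sT$ and $D(\theta)=\sin(L\theta/2)/(L\sin(\theta/2))$. We have $|D|\le1$ everywhere, and $|D|\le\frac12$ for $\frac1{2sT}\le|\theta|\le\pi$. By Lemma A.1,
$$|\Phi(e^{-\mathrm i\theta})|\,D(\theta-\theta_*)^{2T}\le16\cdot2^{-T}|D(\theta-\theta_*)|\quad\text{for all }\theta. \tag{A.3}$$

In the complex case take $p=D(\theta-\theta_*)^{2T}$, multiplied by $\cos\frac{\theta-\theta_*}2$ if $n-1-s$ is odd. In the real case take $p=D(\theta-\theta_*)^{2T}+D(\theta+\theta_*)^{2T}$. There (A.3) also holds with $-\theta_*$ in place of $\theta_*$.

The form $p$ has degree at most $26sT^2\le n-1-s$, and its degree has the parity of $n-1-s$. Multiplying by a power of $\xi^2+\eta^2$ raises the degree to $n-1-s$ without changing its values. So $\hat h=\gamma pG$ defines an element of $\mathbb K^n$ for every $\gamma>0$. For small $\gamma$, both samples $\mathbf u\pm\mathbf h/2$ have spectra bounded by $200$.

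Every translate of $D$ has root mean square $L^{-1/2}$ on the nodes. Therefore (2.6), (A.2) and (A.3) give
$$\mathcal D\le C\gamma\,2^{-T}L^{-1/2}.$$
On the other hand, Bernstein's inequality gives $|pG|\ge\frac18$ for $|\theta-\theta_*|\le1/(2TL)$. Thus $\|\mathbf h\|_2\ge c\gamma(TL)^{-1/2}$, and
$$\kappa_\rho(\mathbf y)\ge c\,2^T/\sqrt T .$$
Since $T\ge c\sqrt{n/(m-3n)}$, the lower bound follows. ∎
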